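# The limits of incoherent subspace projections: a converse theorem and the breakdown point of robust kernel regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The APIS algorithm of Mukhoty, Dutta and Kar removes $k$ adversarial corruptions from a signal in a known rank-$s$ subspace, provided that the subspace is incoherent with $k$-sparse vectors. This paper proves a converse for every subspace, with APIS thresholding at the corruption budget $k$. A weak-$\ell_2$ incoherence condition at scales $1,\dots,k$ implies exact recovery. Violating it by a constant factor at any scale between $8s$ and $k$ lets an adversary trap APIS at a wrong answer, even without noise.

We apply the converse to regression on the top eigenspace of an RBF Gram matrix. The covariates are uniform on the sphere $S^D$, the rank is the dimension of the spherical polynomials of degree at most $m$, and the sample size exceeds a bandwidth-dependent polynomial in the rank. The breakdown fraction of APIS is then $(1+2m/D)^{-D}$, up to a factor $\exp(O(\ell^{1/3}\ln^{2/3}2\ell))$, where $\ell=\min\{m,D\}$. To the same precision, no estimator that amplifies arbitrary dense errors by a bounded factor tolerates more corruptions. In fixed dimension, APIS therefore corrects $\Theta(n/s)$ of $n$ responses for such ranks up to order $\sqrt n$. The earlier guarantee was $\sqrt n$ corruptions at a slowly growing rank.

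## 1 Introduction and problem statement

Let $A\subseteq\mathbb R^n$ be a known subspace of dimension $s\ge1$, with orthogonal projection $P$. We observe

$$\mathbf y=\mathbf a^*+\mathbf b^*+\mathbf e^*,\qquad \mathbf a^*\in A,\quad \|\mathbf b^*\|_0\le k. \tag{1}$$

Here $\mathbf b^*$ is chosen by an adversary, and $\mathbf e^*$ is a dense error that is zero unless stated otherwise. Let $\mathrm{HT}_k$ keep $k$ entries of largest magnitude and set the others to zero. In this setting the APIS algorithm of Mukhoty et al. (2021) is

$$\mathbf a^0=\mathbf 0,\qquad \mathbf b^{t+1}=\mathrm{HT}_k(\mathbf y-\mathbf a^t),\qquad \mathbf a^{t+1}=P(\mathbf y-\mathbf b^{t+1}). \tag{2}$$

They prove that $\mathbf a^t\to\mathbf a^*$ if no $k$ coordinates hold a third of the energy of a nonzero vector in $A$. Their main application takes $A$ to be the top-$s$ eigenspace of an RBF Gram matrix with covariates on a sphere. There they certify $k\le\sqrt n$, with $s=O(\log n/\log\log n)$ on the circle, and with a sample size exponential in the dimension on higher spheres. We ask how far the general condition and the kernel guarantee can be improved.

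**Key idea:** A concentrated vector in $A$ does not by itself defeat APIS. The noiseless problem may still have a unique solution, and the iterates may still reach it slowly. We obtain an exact wrong fixed point from the optimality conditions of an auxiliary fitting problem. This reduces the breakdown point of APIS to an uncertainty principle for $A$, which we then prove for the RBF eigenspace.

### 1.1 A guide to the results

1. *Is incoherence necessary for APIS?* A weak-$\ell_2$ form of it is, at scales above $8s$ (Theorem 1). The usual incoherence constant can be $1-\Theta(1/\log k)$ while APIS succeeds. It can get no closer to $1$ if any $8s$ coordinates hold at most half the energy (Corollary 1).
2. *Is $\sqrt n$ the right number of corruptions for the RBF kernel?* No. Under the sampling assumptions of Theorem 2, it is about $n(1+2m/D)^{-D}$ (Table 1).
3. *Could another estimator do better?* Not in the leading exponent, if its error must be $O(\|\mathbf e^*\|_2)$ for every $\mathbf e^*$ (Theorem 2(c)).
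4. *Can the model become universal while the breakdown fraction stays constant?* Not in the setting of Theorem 2 (Sect. 5.3).
5. *What is not claimed?* The lower bound for all estimators uses worst-case dense errors, and we do not claim it for Gaussian noise. We also do not rule out better noiseless recovery by other methods, including variants of (2) that discard more than $k$ points.

## 2 The intuition behind the attack

Take $n=5$, $k=2$, and let $A$ be the constant vectors. Let $\mathbf a^*=-\mathbf 1$, and corrupt two responses to get

$$\mathbf y=(-1,-1,-1,\tfrac12,\tfrac12).$$

The clean points are a majority, so $\mathbf a^*$ is identifiable. However, APIS discards two clean points, because these have the largest residuals. The three remaining responses average to zero, so the iterate never moves.

A general attack gives each point one of four roles.

| Set | Corrupted? | Discarded by APIS? | Role |
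|---|---|---|---|
| $K$ | no | no | pulls the iterate towards the truth |
| $R$ | yes | no | cancels that pull |
| $N$ | no | yes | hides $R$ by having larger residuals |
| $E$ | yes | yes | is erased by a very large corruption |

The difficulty is that the cancellation must be exact in all $s$ directions. It must also use only $|R|=|N|$ residuals, each smaller than every residual on $N$.

We search for a vector of $A$ that is at least $1$ in magnitude on many coordinates and has little energy in its tail. At the best compromise, the gradients of these two requirements cancel exactly. A vertex argument then moves the cancelling residuals onto a small set $R$, which leaves enough large coordinates to form $N$.

## 3 Related work and contributions in context

### 3.1 Summary of contributions

The main contribution is the converse in Theorem 1(ii), which needs no randomness or symmetry of the subspace. Together with estimates for spherical polynomials, it gives upper and lower bounds on the breakdown point of RBF regression whose leading exponents agree, uniformly in the degree and the dimension.

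### 3.2 Hard thresholding and trimmed least squares

Iteration (2) is iterative hard thresholding (Blumensath and Davies 2009) for the matrix $I-P$. It is closely related to TORRENT (Bhatia et al. 2015). These works and Mukhoty et al. (2021) give sufficient conditions for recovery. Cartis and Thompson (2015) derive a necessary condition for a fixed point and use it to exclude wrong ones. Kelner et al. (2022) construct particular matrices on which hard thresholding fails.

**Comparison:** Theorem 1(ii) constructs a wrong fixed point for every subspace that violates a stated condition, and Theorem 1(i) shows that a condition of the same form is sufficient. We know of no earlier two-sided result of this kind.

### 3.3 Robust polynomial and kernel regression

Kane et al. (2017) and Arora et al. (2024) tolerate a constant fraction of outliers at random locations. For adversarial locations on the Boolean cube, Chen and De (2020) tolerate a fraction approaching $1/(4\cdot9^m)$ at degree $m$. Klivans et al. (2018) give guarantees for polynomial regression under hypercontractivity. For band-limited signals in one dimension, tolerance of order the inverse bandwidth is classical (Donoho and Stark 1989).

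**Comparison:** Our bounds concern the data-dependent eigenspace that APIS uses, allow adversarial locations, and are two-sided. The best previous guarantee we know for this eigenspace is Lemma 6 of Mukhoty et al. (2021).

### 3.4 Uncertainty principles

Polyanskiy and Samorodnitsky (2019) found the exponential size of the smallest set on which a low-degree Boolean function can concentrate, along with a Euclidean analogue. Weinberger (2026) sharpened the Boolean result to an $O(m^{1/3})$ remainder, for fixed leakage and degree at most a fixed fraction (below one half) of the dimension. He applied it to sample thresholds for regression without outliers. The limiting exponent $2m$ appears in that work. The angle $\arcsin(D/(D+2m))$ behind our formula is familiar from Kabatiansky and Levenshtein (1978).

**Comparison:** Lemmas 4 and 5 are spherical counterparts of Weinberger's result. They share its two devices, namely moments just above two and a tapered window of orthogonal polynomials. Our versions cover all $m$ and $D$, and a Chebyshev multiplier gives the vanishing leakage that the converse needs.

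### 3.5 Empirical eigenspaces

Relative perturbation bounds for kernel matrices are developed by Araya Valdivia (2018) and Stankewitz and Wahl (2026). Lemma 6 is a simple bound of that type, proved here for completeness. The clipping argument in Lemma 7 is standard in the small-ball method (Mendelson 2014) and is also used by Weinberger (2026).

## 4 Adversary model and notation

**Adversary model:** The adversary knows $A$ and $\mathbf a^*$ and may change any $k$ responses arbitrarily. As in the analysis of Mukhoty et al. (2021), the same $k$ appears in (1) and (2). The following terms refer to $\mathbf e^*=\mathbf 0$.

- APIS *corrects $k$ errors* if $\mathbf a^t\to\mathbf a^*$ for every instance and every way of breaking ties.
- APIS *can be trapped at level $k$* if some instance has $\mathbf a^*\ne\mathbf 0$ but $\mathbf a^t=\mathbf 0$ for all $t$, however ties are broken. Rescaling such an instance makes the error arbitrarily large.
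- The *breakdown point* $k^*$ is the least $k$ for which APIS does not correct $k$ errors. Clearly $k^*\le n$.

**Notation:** An unmarked norm is the Euclidean, operator or $L^2$ norm. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. We write $v_{(1)}\ge\dots\ge v_{(n)}$ for the sorted magnitudes of the entries, and set

$$\mathrm{tail}_k(\mathbf v)=\sum_{u>k}v_{(u)}^2,\qquad \mu_k(A)=\max_{\mathbf v\in A,\ \|\mathbf v\|=1}\ \sum_{u\le k}v_{(u)}^2 .$$

Thus $\mu_k(A)$ is the incoherence constant of Mukhoty et al. (2021), whose condition is $\mu_k(A)<1/3$. Taking adjoints gives $\|P\mathbf z_S\|\le\sqrt{\mu_k(A)}\,\|\mathbf z_S\|$ whenever $|S|\le k$.

## 5 Recovery, failure, breakdown points and universality

The appendices contain complete proofs of both theorems.

### 5.1 Weak incoherence

**Definition 1** (*Weak incoherence*) For $1\le j\le k\le n$, let $\omega_{j,k}(A)$ be the least $\omega\ge0$ such that

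$$u\,v_{(u)}^2\le\omega\cdot\mathrm{tail}_k(\mathbf v)\qquad\text{for all }\mathbf v\in A\text{ and all integers } j\le u\le k.$$

If there is no such $\omega$, set $\omega_{j,k}(A)=\infty$.

**Theorem 1** *Let $A\subseteq\mathbb R^n$ be any subspace of dimension $s\ge1$, let $1\le k\le n$, and let $\mathbf e^*=\mathbf 0$.*

*(i) If $\omega:=\omega_{1,k}(A)<1/6$, then APIS corrects $k$ errors, and*

$$\|\mathbf a^{t+1}-\mathbf a^*\|^2\le\Big(1-\frac{1-6\omega}{1+\omega\ln(ek)}\Big)\|\mathbf a^t-\mathbf a^*\|^2 .$$

*(ii) If $k\ge 8s$ and $\omega_{8s,k}(A)>32$, then APIS can be trapped at level $k$.*

**Proof** (*Sketch*) If $\rho$ corruptions survive thresholding, then $\rho$ clean points are discarded. Each surviving corrupted residual is therefore bounded by the $\rho$-th largest magnitude in the current error. This entrywise bound gives (i). Part (ii) follows the construction of Sect. 2, with $|R|=|N|=\lfloor u/4\rfloor+s$ at a violating scale $u$. See Appendix A. ∎

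Part (ii) needs some lower limit on the scale, as Sect. A.4 shows. When small scales carry little energy, one quantity governs both directions.

**Corollary 1** *Let $8s\le k\le n$.*

1. *Suppose $\mu_{8s}(A)\le1/(8+\ln k)$. Then APIS corrects $k$ errors if $\omega_{8s,k}(A)\le1/7$, and can be trapped if $\omega_{8s,k}(A)>32$.*
2. *Suppose $\mu_{8s}(A)\le1/2$ and APIS corrects $k$ errors. Then $1-\mu_k(A)\ge1/\big(2+64\ln\frac{k}{8s}\big)$.*
3. *For each $k\ge8$ there is a line $A\subset\mathbb R^{8k}$ that satisfies the hypotheses of part 2 and has $1-\mu_k(A)\le7/\ln k$.*

**Proof** If $\omega=\omega_{8s,k}(A)$ is finite, summing Definition 1 over $8s<u\le k$ gives, for $\mathbf v\in A$,

$$(1-\mu_{8s})\|\mathbf v\|^2\le\mathrm{tail}_{8s}(\mathbf v)\le\Big(1+\omega\ln\frac k{8s}\Big)\mathrm{tail}_k(\mathbf v).$$

In part 1, if $\omega\le1/7$, this yields $uv_{(u)}^2\le\mu_{8s}\|\mathbf v\|^2\le\mathrm{tail}_k(\mathbf v)/7$ for $u\le8s$. Hence $\omega_{1,k}\le1/7$, and both claims follow from Theorem 1. In part 2, Theorem 1(ii) gives $\omega\le32$, and the display gives the bound.

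For part 3, let $A$ be spanned by $v_i=\min\{i,k\}^{-1/2}$. Then $\mathrm{tail}_k(\mathbf v)=7$, $\omega_{1,k}=1/7$, $\|\mathbf v\|^2\ge7+\ln k$ and $\mu_8\le3/7$. ∎

### 5.2 Kernel regression

Let $\sigma$ be the uniform probability measure on $S^D\subset\mathbb R^{D+1}$, and draw $x_1,\dots,x_n$ independently from $\sigma$. The RBF Gram matrix is $G_{ij}=\exp(-\|x_i-x_j\|^2/h^2)$. Let $V_m$ be the space of polynomials of degree at most $m$, restricted to $S^D$. Put

$$s=\dim V_m=\binom{m+D}{D}+\binom{m+D-1}{D},\qquad \ell=\min\{m,D\},\qquad\kappa=2/h^2,$$

$$\varepsilon_0=\Big(1+\frac{2m}D\Big)^{-D},\qquad \varepsilon_-=\varepsilon_0\,e^{-17\ell^{1/3}}.$$

These ranks $s$ are the ones that do not split an eigenspace of the kernel's integral operator.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $m,D\ge1$, $h>0$, $L\ge2$ and $\delta\in(0,1)$, and suppose that*

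$$n\ \ge\ C(1+\kappa)^2e^{\kappa}\,\delta^{-2}\,s\,\big(\varepsilon_-^{-1}+(\ell+L^2)\ln n\big). \tag{3}$$

*With probability at least $1-\delta$, the top-$s$ eigenspace $A$ of $G$ is unique and the following hold for all $1\le k\le n$.*

*(a) If $k/n\le\varepsilon_-$, then $\mu_k(A)\le1/16$, and on every instance of (1),*

$$\|\mathbf a^t-\mathbf a^*\|\le5^{-t}\|\mathbf a^*\|+2\|\mathbf e^*\|.$$

*(b) If $k/n\ge\varepsilon_0\exp\big(C\ell^{1/3}\ln^{2/3}(2\ell)\big)$, then APIS can be trapped at level $k$, with $\mathbf e^*=\mathbf 0$.*

*(c) If $k/n\ge\varepsilon_0\exp\big(C\ell^{1/3}\ln^{2/3}L\big)$, then for every estimator $\hat{\mathbf a}$ some instance of (1) has $\|\hat{\mathbf a}(\mathbf y)-\mathbf a^*\|>L\|\mathbf e^*\|$.*

**Proof** (*Sketch*) Appendix B shows that $\varepsilon_0$ is the measure at which a set can begin to hold the energy of a polynomial in $V_m$. Appendix C transfers this to $A$, without any loss from the very small eigenvalues of the kernel. Parts (a) and (c) follow. For (b), the energy of a concentrated vector lies between the scales given by the two polynomial estimates. One of those scales must then violate weak incoherence. ∎

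For fixed $h,\delta,L$, condition (3) is polynomial in $s$. Indeed, $s\ge\binom{m+D}D\ge\max\{(1+m/D)^D,2^\ell\}$, so $\varepsilon_-^{-1}=O(s^3)$. Parts (a) and (b) give the breakdown point directly.

**Corollary 2** *Under (3) with $L=2$, with probability at least $1-\delta$,*

$$\ln\frac n{k^*}=D\ln\Big(1+\frac{2m}D\Big)+O\big(\ell^{1/3}\ln^{2/3}(2\ell)\big),$$

*where the implied constant is absolute.*

The main term is at least $\ell\ln3$. The remainder is therefore of lower order whenever the main term tends to infinity, and it is bounded if either $m$ or $D$ is bounded.

**Table 1** Consequences of Corollary 2 for fixed $h$ and $\delta$. Constants may depend on the parameters held fixed.

| Regime | Breakdown point $k^*$ | Sample size |
|---|---|---|
| $D$ fixed | $\Theta(n/s)$ | $n\gtrsim s^2$ |
| $m$ fixed, any $D$ | $\Theta(n)$, uniformly in $D$ | $n\gtrsim s\ln n$ |
| $m\to\infty$, $m/D\to0$ | $n\,e^{-(2+o(1))m}$ | (3) |
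| $D\to\infty$, $m/D\to\theta\in(0,\infty)$ | $n\,(1+2\theta)^{-(1+o(1))D}$ | (3) |

### 5.3 What does universality cost?

Mukhoty et al. (2021, Sect. 6.5) argue that the low-rank model becomes universal as its degree grows. We have $D\ln(1+2m/D)\ge\ln(1+2m)$ for every $D$. Hence, under (3), $k^*/n\to0$ as $m\to\infty$, however $D$ varies. By Theorem 2(c), the same is true of every estimator with bounded amplification of dense errors.

In the other direction, $\varepsilon_0\ge e^{-2m}$, so $k^*/n>e^{-2m-17m^{1/3}}$ in every dimension. In the setting of Theorem 2, the breakdown fraction of APIS thus stays bounded away from zero exactly when the degree stays bounded. The rank itself may grow without limit.

# Appendix

## A A criterion for every subspace: proof of Theorem 1

### A.1 One step of APIS

Write $\mathbf p=\mathbf a^t-\mathbf a^*$, $\mathbf p^+=\mathbf a^{t+1}-\mathbf a^*$ and $\mathbf z=\mathbf y-\mathbf a^t=\mathbf b^*+\mathbf e^*-\mathbf p$. Let $S^*$ be a $k$-set containing the support of $\mathbf b^*$, and let $S^+$ be the $k$-set selected by $\mathrm{HT}_k(\mathbf z)$. Put

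$$R=S^*\setminus S^+,\qquad N=S^+\setminus S^*,\qquad K=(S^*\cup S^+)^c.$$

Then $|R|=|N|=:\rho$, and $|z_i|\le|z_j|$ for $i\in R$ and $j\in N$. Since $\mathbf a^{t+1}=\mathbf a^t+P(\mathbf z_K+\mathbf z_R)$, we have

$$\mathbf p^+=P(\mathbf p_{K^c}+\mathbf e^*_K+\mathbf z_R). \tag{4}$$

The next lemma is the contraction argument of Mukhoty et al. (2021), in the form we need.

**Lemma 1** *If $\mu:=\mu_k(A)\le1/16$, then $\|\mathbf a^t-\mathbf a^*\|\le5^{-t}\|\mathbf a^*\|+2\|\mathbf e^*\|$.*

**Proof** Splitting $K^c$ into two sets of size at most $k$ gives $\|P\mathbf p_{K^c}\|\le2\mu\|\mathbf p\|$. Also,

$$\|P\mathbf z_R\|\le\sqrt\mu\,\|\mathbf z_N\|\le\mu\|\mathbf p\|+\sqrt\mu\,\|\mathbf e^*\|.$$

By (4), $\|\mathbf p^+\|\le\frac3{16}\|\mathbf p\|+\frac54\|\mathbf e^*\|$. Iterating this proves the claim. ∎

### A.2 Weak incoherence implies recovery

**Lemma 2** *Part (i) of Theorem 1 holds.*

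**Proof** Let $W=\omega\,\mathrm{tail}_k(\mathbf p)$, so that $p_{(u)}\le\sqrt{W/u}$ for $u\le k$. If $\rho\ge1$, then

$$\|\mathbf z_R\|_\infty\le\min_{j\in N}|p_j|\le\sqrt{W/\rho},\qquad\|\mathbf p_R\|_1\le\sum_{u\le\rho}\sqrt{W/u}\le2\sqrt{W\rho}.$$

Hence $2\langle\mathbf p,\mathbf z_R\rangle+\|\mathbf z_R\|^2\le5W$, and this also holds when $\rho=0$. Since $|K^c|\le2k$,

$$\|\mathbf p_K\|^2\ge\mathrm{tail}_k(\mathbf p)-kp_{(k)}^2\ge\mathrm{tail}_k(\mathbf p)-W.$$

Using (4) and $R\subseteq K^c$, we obtain

$$\|\mathbf p^+\|^2\le\|\mathbf p\|^2-\|\mathbf p_K\|^2+2\langle\mathbf p,\mathbf z_R\rangle+\|\mathbf z_R\|^2\le\|\mathbf p\|^2-(1-6\omega)\,\mathrm{tail}_k(\mathbf p).$$

Finally, $\|\mathbf p\|^2\le\mathrm{tail}_k(\mathbf p)+\sum_{u\le k}W/u\le(1+\omega\ln(ek))\,\mathrm{tail}_k(\mathbf p)$. ∎

### A.3 Construction of the trap

The following lemma is part (ii) of Theorem 1.

**Lemma 3** *Suppose that $\mathbf v\in A$, $8s\le u\le k\le n$ and $uv_{(u)}^2>32\,\mathrm{tail}_k(\mathbf v)$. Then APIS can be trapped at level $k$.*

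**Proof** Rescale so that $v_{(u)}=1$, and put $\rho=\lfloor u/4\rfloor+s$. Then $1\le\rho\le3u/8\le k$.

Suppose first that $A$ contains a nonzero vector with at most $k+\rho$ nonzero entries. Take it as $\mathbf a^*$, and let $\mathbf b^*$ cancel at most $\rho$ of its entries so that $\mathbf y$ is $k$-sparse. Then $\mathbf b^1=\mathbf y$ and $\mathbf a^1=\mathbf 0$, so APIS is trapped.

We may therefore assume that $A$ has no such vector. Then $n>k+\rho$, and $\mathbf w\mapsto\|\mathbf w_K\|$ is a norm on $A$ whenever $|K|=n-k-\rho$.

*Step 1: an auxiliary problem.* Minimize

$$\Psi(\mathbf w,\chi,U,K)=\sum_{i\in U}(1-\chi_iw_i)_+^2+2\|\mathbf w_K\|^2$$

over $\mathbf w\in A$, signs $\chi\in\{\pm1\}^n$, and sets with $|U|=u$ and $|K|=n-k-\rho$. The sets are not required to be disjoint. For each of the finitely many choices of $(\chi,U,K)$, the function is continuously differentiable and coercive on $A$, so the minimum is attained. Testing with $\mathbf v$ shows that the minimum is at most $2\,\mathrm{tail}_{k+\rho}(\mathbf v)<u/16$.

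Let $\mathbf p$ be a minimizing vector, and order its coordinates by decreasing magnitude. We may take $U$ to be the first $u$ coordinates, $K$ to be the last $n-k-\rho$, and $\chi_ip_i=|p_i|$. These sets are disjoint because $u\le k$. Define

$$r_i=\tfrac12\chi_i(1-|p_i|)_+\quad(i\in U),\qquad r_i=0\quad(i\notin U).$$

The bound $\sum_{i\in U}(1-|p_i|)_+^2\le u/16$, with the Cauchy–Schwarz and Markov inequalities, gives

$$\|\mathbf r\|_1\le u/8,\qquad\#\{i\in U:|p_i|>\tfrac12\}\ge3u/4. \tag{5}$$

Let $K'$ be any set with $|K'|=|K|$ and $\|\mathbf p_{K'}\|=\|\mathbf p_K\|$. Then $(\mathbf p,\chi,U,K')$ is also a minimizer. The gradient in $\mathbf w$ there is $4(\mathbf p_{K'}-\mathbf r)$, and it must be orthogonal to $A$. Hence

$$P\mathbf p_{K'}=P\mathbf r\qquad\text{for every such }K'. \tag{6}$$

*Step 2: sparsifying the residuals.* Consider the polytope of vectors $\mathbf r'$ supported on $U$ that satisfy

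$$0\le\chi_ir'_i\le\tfrac12\quad(i\in U),\qquad P\mathbf r'=P\mathbf r.$$

It contains $\mathbf r$, and $\|\mathbf r'\|_1$ is a linear function on it. Choose a vertex $\mathbf r'$ that minimizes this function.

Since $P$ has rank $s$, at most $s$ coordinates of a vertex lie strictly between their bounds. By (5), at most $\lfloor u/4\rfloor$ coordinates of $\mathbf r'$ have magnitude $1/2$. So $\mathbf r'$ is supported in a set $R\subseteq U$ of size exactly $\rho$. Since $3u/4-\rho\ge\rho$, (5) also provides a set $N\subseteq U\setminus R$ of size $\rho$ on which $|p_i|>1/2$. In particular, $\mathbf p\ne\mathbf 0$.

*Step 3: the instance.* Let $E=(K\cup R\cup N)^c$, so that $|E|=k-\rho$. Set $\mathbf a^*=-\mathbf p$ and

$$y_i=\begin{cases}-p_i,&i\in K\cup N,\\ r'_i,&i\in R,\\ 1+\|\mathbf p\|_\infty,&i\in E.\end{cases}$$

The corruption is supported on $R\cup E$, which has size $k$.

The operator $\mathrm{HT}_k$ selects all of $E$ and $\rho$ further indices. None of these lies in $R$, because the $\rho$ entries on $N$ are strictly larger in magnitude than all entries on $R$. So they are $\rho$ largest entries on $K\cup N$.

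Every magnitude on $N$ is at least every magnitude on $K$. However ties are broken, the unselected part $K'$ of $K\cup N$ therefore has $|K'|=|K|$ and $\|\mathbf p_{K'}\|=\|\mathbf p_K\|$. By (6),

$$\mathbf a^1=P(\mathbf r'-\mathbf p_{K'})=\mathbf 0.$$

The same computation applies at every later iteration. ∎

### A.4 Why small scales are excluded

Let $k=1$, and let $A$ be spanned by $\mathbf v=(\theta,1,\dots,1)$ with $1\le\theta<n-2$. Write $\mathbf p=c\mathbf v$ and $\mathbf p^+=c^+\mathbf v$. In (4) we have $|K^c|\le2$, and at most one of $R$ and $N$ contains the first coordinate. Thus

$$|c^+|\le\frac{\theta^2+1+\theta}{\theta^2+n-1}\,|c|.$$

The factor is less than $1$, so APIS corrects one error. Yet $\omega_{1,1}(A)=\theta^2/(n-1)$ can be arbitrarily large.

## B Concentration of spherical polynomials

Throughout this appendix, $\beta_j=D/(D+2j)$, so that $\varepsilon_0=\beta_m^D$. For standard facts on spherical harmonics and Gegenbauer polynomials, see Dai and Xu (2013).

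### B.1 Sets that are too small

**Lemma 4** *For every $f\in V_m$ and every measurable $\Omega\subseteq S^D$,*

$$\int_\Omega f^2\,d\sigma\le4\Big(\frac{\sigma(\Omega)}{\varepsilon_0}\Big)^{1/(2\ell^{1/3})}\|f\|^2.$$

**Proof** We use the sharp fractional Sobolev inequality on the sphere, which is the dual form of the Hardy–Littlewood–Sobolev inequality of Lieb (1983); see Beckner (1993). For $D\ge1$, $0<\alpha<1$, and $f=\sum_jf_j$ expanded in spherical harmonics, it states that

$$\|f\|_{L^{2/(1-\alpha)}(\sigma)}^2\le\sum_jB_j\|f_j\|^2,\qquad B_j=\frac{\Gamma\big(\frac{D(1-\alpha)}2\big)\,\Gamma\big(j+\frac{D(1+\alpha)}2\big)}{\Gamma\big(\frac{D(1+\alpha)}2\big)\,\Gamma\big(j+\frac{D(1-\alpha)}2\big)}=\prod_{i=0}^{j-1}\frac{1+\alpha\beta_i}{1-\alpha\beta_i}.$$

The $B_j$ increase with $j$, so Hölder's inequality gives $\int_\Omega f^2d\sigma\le\sigma(\Omega)^\alpha B_m\|f\|^2$. Comparison with integrals gives

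$$\sum_{i=0}^{m-1}\beta_i\le1+\tfrac12\ln\frac1{\varepsilon_0},\qquad\sum_{i=0}^{m-1}\beta_i^3\le\min\{m,1+D/4\}\le2\ell.$$

Also, $\ln\frac{1+x}{1-x}\le2x+x^3$ on $[0,\frac12]$. For $\alpha\le1/2$, it follows that

$$\ln B_m\le\alpha\ln(1/\varepsilon_0)+2\alpha+2\alpha^3\ell.$$

Take $\alpha=1/(2\ell^{1/3})$ and use $e^{5/4}<4$. ∎

### B.2 Sets that are large enough

**Lemma 5** *For every $\Lambda\ge2$ there are $f\in V_m$ with $\|f\|=1$ and a measurable $\Omega\subseteq S^D$ such that*

$$\sigma(\Omega)\le\varepsilon(\Lambda):=\varepsilon_0\exp\big(68\,\ell^{1/3}\Lambda^{2/3}\big),\qquad\int_{\Omega^c}f^2\,d\sigma\le e^{-\Lambda}.$$

**Proof** Let $\xi$ be the first coordinate on $S^D$, and put $\nu=(D-1)/2$. The orthonormal polynomials $g_j$ for the law of $\xi$ satisfy $\xi g_j=J_{j+1}g_{j+1}+J_jg_{j-1}$, with $J_j>0$ and, for $j\ge2$,

$$4J_j^2=1-\frac{\nu(\nu-1)}{(j+\nu)(j+\nu-1)}\ge1-\beta_j^2.$$

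The inequality is immediate for $\nu\le1$. For $\nu>1$, both $\nu/(j+\nu)$ and $(\nu-1)/(j+\nu-1)$ are at most $\beta_j$.

*Step 1: a window.* Let $w$ be an integer with $1\le w\le m/4$. Put $j=m-2w\ge2$ and $\beta=\beta_j$. Define

$$q=\sum_{i=0}^wc_i\,g_{j+i}(\xi),\qquad c_i\propto\sin\frac{\pi(i+1)}{w+2},\qquad\sum_ic_i^2=1.$$

The vector $(c_i)$ is the top eigenvector of a path on $w+1$ vertices, so $\sum_{i<w}c_ic_{i+1}=\cos\frac\pi{w+2}$. Therefore $\|q\|=1$ and

$$\int\xi q^2\,d\sigma=2\sum_{i<w}J_{j+i+1}c_ic_{i+1}\ge\xi_0:=\sqrt{1-\beta^2}\,\cos\frac\pi{w+2}>0.$$

*Step 2: amplification.* Let $T_w$ be the Chebyshev polynomial of degree $w$. Put

$$\xi_1=\frac{\xi_0}{\cosh(\Lambda/w)},\qquad F=q\cdot T_w(\xi/\xi_1)\in V_m,\qquad\Omega=\{|\xi|>\xi_1\}.$$

Since $|T_w|\le1$ on $[-1,1]$, we have $\int_{\Omega^c}F^2d\sigma\le1$.

Let $\psi(x)=T_w(x/\xi_1)^2-1$ for $x\ge\xi_1$, and $\psi(x)=0$ otherwise. This function is convex and nondecreasing. Jensen's inequality for the probability measure $q^2d\sigma$ gives

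$$\|F\|^2\ge\int\psi(\xi)\,q^2d\sigma\ge\psi(\xi_0)=\sinh^2\Lambda\ge e^\Lambda.$$

So $f=F/\|F\|$ has energy at most $e^{-\Lambda}$ outside $\Omega$.

*Step 3: the measure of $\Omega$.* The variable $1-\xi^2$ has density proportional to $x^{D/2-1}(1-x)^{-1/2}$ on $(0,1)$. The second factor is increasing, so rescaling the integral gives $\sigma(1-\xi^2<a)\le a^{D/2}$ for $0<a\le1$.

Next, $\cos^2x/\cosh^2x'\ge1-x^2-x'^2$ and $\pi^2+\Lambda^2\le4\Lambda^2$. Moreover,

$$\frac{1-\beta^2}{\beta^2}=\frac{4j(j+D)}{D^2}\le\frac{8m^2}{\ell D}.$$

With $\theta=w/m$, these facts give

$$1-\xi_1^2\le\beta^2+(1-\beta^2)\frac{4\Lambda^2}{w^2}\le\beta^2\Big(1+\frac{32\Lambda^2}{\ell D\theta^2}\Big).$$

We also have

$$\frac{\beta^D}{\varepsilon_0}=\Big(1+\frac{4w}{D+2m-4w}\Big)^D\le\exp\frac{4wD}{D+m}\le e^{4\ell\theta}.$$

Combining these bounds,

$$\ln\frac{\sigma(\Omega)}{\varepsilon_0}\le4\ell\theta+\frac D2\ln\Big(1+\frac{32\Lambda^2}{\ell D\theta^2}\Big). \tag{7}$$

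*Step 4: the choice of $w$.* Let $\gamma=\ell^{1/3}\Lambda^{2/3}\ge1$. There are three cases.

- If $\ell\ge4\gamma$, take $w=\lfloor m\gamma/\ell\rfloor$. Then $1\le w\le m/4$ and $\gamma/(2\ell)\le\theta\le\gamma/\ell$. Using $\ln(1+x)\le x$, the right side of (7) is at most $4\gamma+64\ell\Lambda^2/\gamma^2=68\gamma$.
- If $\ell<4\gamma\le m$, then $\ell=D$. Take $w=\lfloor m/4\rfloor$, so that $1/8\le\theta\le1/4$. Using $\ln(1+x)\le3x^{1/3}$, the right side of (7) is at most $4\gamma+\frac32\cdot2048^{1/3}\gamma<24\gamma$.
- If $m<4\gamma$, then $\varepsilon(\Lambda)\ge e^{-2m+68\gamma}\ge1$. Here we simply take $f=1$ and $\Omega=S^D$. ∎

## C Robust RBF regression: proof of Theorem 2

Let $Y_{j,i}$, for $1\le i\le M_j$, be an orthonormal basis of the spherical harmonics of degree $j$. The addition formula gives $\sum_iY_{j,i}^2\equiv M_j$. In particular, $f^2\le s\|f\|^2$ pointwise for $f\in V_m$.

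For such $f$, write $\mathbf v_f=(f(x_i)/\sqrt n)_{i\le n}$. Let $A_0=\{\mathbf v_f:f\in V_m\}$, with orthogonal projection $P_0$. Put

$$\zeta=(10^6\ell+8L^2)^{-1/2}\le10^{-3}.$$

Throughout this appendix we assume (3), with $C$ sufficiently large.

### C.1 The Gram eigenspace is nearly polynomial

**Lemma 6** *With probability at least $1-\delta/4$, the eigenspace $A$ is unique, $\|P-P_0\|\le\zeta$, and $\big|\|\mathbf v_f\|^2-1\big|\le\zeta$ for all unit $f\in V_m$.*

**Proof** The kernel has the expansion $\sum_j\lambda_j\sum_iY_{j,i}(x)Y_{j,i}(x')$. Here $\lambda_j$ is a positive multiple, independent of $j$, of the modified Bessel function $I_{j+(D-1)/2}(\kappa)$ (Minh et al. 2006, Theorem 2). For $a\ge0$, Amos (1974) proves

$$\frac{I_{a+1}(\kappa)}{I_a(\kappa)}\le\frac{\kappa}{a+\frac12+\sqrt{\kappa^2+(a+\frac12)^2}}.$$

With $\Delta=1/(2\kappa+1)$, this gives $\lambda_{j+1}/\lambda_j\le\min\{1-\Delta,\ \kappa/(2j+D)\}$. For $j\ge1$,

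$$\frac{M_{j+1}}{M_j}=\frac{(2j+D+1)(j+D-1)}{(2j+D-1)(j+1)}\le\frac{2j+D}{j+1}.$$

Hence $\lambda_{m+i}M_{m+i}\le\lambda_mM_m\kappa^i/i!$, and so $\sum_{j>m}\lambda_jM_j\le(e^\kappa-1)\lambda_ms$.

Define a feature vector $\phi(x)$ with entries $Y_{j,i}(x)$ for $j\le m$ and $\sqrt{\lambda_j/\lambda_m}\,Y_{j,i}(x)$ for $j>m$. Then $\|\phi(x)\|^2\le e^\kappa s$. Its second-moment operator is diagonal, with first $s$ entries equal to $1$ and all others at most $1-\Delta$.

We apply Theorem 3.1(i) of Rudelson and Vershynin (2007). For $n$ i.i.d. vectors of norm at most $M$, whose second-moment matrix has norm at most $1$, it bounds the expected operator-norm error of the empirical second-moment matrix by $C'M\sqrt{\ln n/n}$, provided this is less than $1$. The constant $C'$ is absolute, so the bound extends to $\phi$ by truncation and monotone convergence. By (3) and Markov's inequality, the error is at most $\eta:=\Delta\zeta/4$ with probability at least $1-\delta/4$. We work on this event.

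Let $[\Phi\ \Theta]$ have rows $\phi(x_i)/\sqrt n$, where $\Phi$ consists of the first $s$ columns. Then

$$\|\Phi^\top\Phi-I\|\le\eta,\qquad\|\Theta^\top\Phi\|\le\eta,\qquad\|\Theta\|^2\le1-\Delta+\eta\le1.$$

The first inequality proves the claim about $\|\mathbf v_f\|$, and shows that the range $A_0$ of $\Phi$ has dimension $s$. The first two give $\|\Theta^\top P_0\|\le\eta/\sqrt{1-\eta}\le2\eta$.

Now $G/(n\lambda_m)=\Phi H\Phi^\top+\Theta\Theta^\top$ for a diagonal matrix $H\succeq I$. The $s$-th largest eigenvalue of this sum is at least $1-\eta$, and the next is at most $1-\Delta+\eta<1-\eta$. So $A$ is unique.

Let the columns of $W$ be orthonormal eigenvectors spanning $A$, with eigenvalue matrix $\Sigma\succeq(1-\eta)I$. With $Q=I-P_0$, we have $QW\Sigma=Q\Theta\Theta^\top(QW+P_0W)$. Therefore

$$(1-\eta)\|QW\|\le(1-\Delta+\eta)\|QW\|+2\eta,$$

which gives $\|QW\|\le4\eta/\Delta=\zeta$. Since $A$ and $A_0$ have equal dimension, $\|P-P_0\|=\|QW\|$. ∎

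### C.2 Incoherence below the threshold

**Lemma 7** *Outside a further event of probability at most $\delta/4$, we have $\mu_k(A)\le1/16$ for all $k\le n\varepsilon_-$.*

**Proof** Let $\tau=e^{12\ell^{1/3}}/\varepsilon_0$. For a unit $f\in V_m$, the set $\{f^2>\tau\}$ has measure at most $1/\tau$. By Lemma 4 it holds energy at most $4e^{-6}<0.01$. Hence $\int\min\{f^2,\tau\}\,d\sigma\ge0.99$. Define

$$Z=\sup_{f\in V_m,\ \|f\|\le1}\Big(\int\min\{f^2,\tau\}\,d\sigma-\frac1n\sum_i\min\{f(x_i)^2,\tau\}\Big)\ge0.$$

The map $x\mapsto\min\{x^2,\tau\}$ is $2\sqrt\tau$-Lipschitz and vanishes at $0$. Let $\chi_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991) give

$$\mathbb EZ\le4\sqrt\tau\ \mathbb E\sup_{f\in V_m,\ \|f\|\le1}\frac1n\sum_i\chi_if(x_i)\le4\sqrt{\tau s/n}.$$

Since $\tau\le1/\varepsilon_-$, condition (3) and Markov's inequality give $Z\le0.01$ with probability at least $1-\delta/4$.

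For $k\le n\varepsilon_-$ we have $k\tau/n\le e^{-5}<0.01$. Deleting $k$ terms from the clipped sum then shows that $\mathrm{tail}_k(\mathbf v_f)\ge0.97$ for every unit $f$. As $\|\mathbf v_f\|^2\le1.01$, we get $\mu_k(A_0)\le0.04$. Finally,

$$\sqrt{\mu_k(A)}\le\sqrt{\mu_k(A_0)}+\|P-P_0\|\le1/4.\qquad∎$$

### C.3 Concentration above the threshold

**Lemma 8** *Outside a further event of probability at most $\delta/2$, the following holds for both $\Lambda=\ln(10^6\ell)$ and $\Lambda=\ln(8L^2)$. There is a unit vector $\mathbf v\in A$ with*

$$\mathrm{tail}_k(\mathbf v)\le7e^{-\Lambda}\qquad\text{for all }k\ge\lfloor2n\varepsilon(\Lambda)\rfloor.$$

**Proof** Take $f$ and $\Omega$ from Lemma 5. By Chebyshev's inequality, at most $2n\varepsilon(\Lambda)$ sample points lie in $\Omega$, except with probability at most $1/(n\varepsilon_0)$.

The variable $f^2\mathbf 1_{\Omega^c}$ has mean at most $e^{-\Lambda}$ and variance at most $se^{-\Lambda}$. Its sample mean is therefore at most $2e^{-\Lambda}$, except with probability at most $se^\Lambda/n$. By (3), these failure probabilities, taken over both values of $\Lambda$, sum to at most $\delta/2$.

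Lemma 6 gives $\|P\mathbf v_f-\mathbf v_f\|\le1.01\,\zeta\le1.01\,e^{-\Lambda/2}$ and $\|P\mathbf v_f\|\ge0.98$. So $\mathbf v=P\mathbf v_f/\|P\mathbf v_f\|$ has energy at most

$$\Big(\frac{\sqrt2+1.01}{0.98}\Big)^2e^{-\Lambda}\le7e^{-\Lambda}$$

on the indices $i$ with $x_i\notin\Omega$. ∎

### C.4 Completing the proof

The conclusions of Lemmas 6–8 hold together with probability at least $1-\delta$.

**Part (a).** Combine Lemmas 7 and 1.

**Part (b).** Let $\Lambda=\ln(10^6\ell)$, which is at most $20\ln(2\ell)$, and let $\gamma=\ell^{1/3}\Lambda^{2/3}$. Put $k_0=\lfloor n\varepsilon_-\rfloor$ and $k_1=\lfloor2n\varepsilon(\Lambda)\rfloor$. For $C$ large, (3) and the hypothesis of (b) give $8s\le k_0<k_1\le k$.

Let $\mathbf v$ be the vector from Lemma 8. By Lemmas 7 and 8,

$$\sum_{k_0<u\le k_1}v_{(u)}^2\ge1-\frac1{16}-7e^{-\Lambda}\ge\frac12.$$

On the other hand,

$$\sum_{k_0<u\le k_1}\frac1u\le\ln\frac{k_1}{k_0}\le\ln\frac{4\varepsilon(\Lambda)}{\varepsilon_-}\le87\gamma.$$

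So some $u\in(k_0,k_1]$ has $uv_{(u)}^2\ge1/(174\gamma)$. Since $\Lambda\le14\ell$, we have $\gamma\le6\ell$, and therefore

$$uv_{(u)}^2\ge\frac1{1044\,\ell}>\frac{32\cdot7}{10^6\ell}\ge32\,\mathrm{tail}_k(\mathbf v).$$

By Lemma 3, APIS can be trapped at level $k$.

**Part (c).** Let $\Lambda=\ln(8L^2)$, which is at most $5\ln L$. For $C$ large, the hypothesis gives $k\ge2n\varepsilon(\Lambda)$. By Lemma 8 there are a unit vector $\mathbf v\in A$ and a $k$-set $S$ with $\|\mathbf v_{S^c}\|<1/L$. The two instances

$$(\mathbf a^*,\mathbf b^*,\mathbf e^*)=\pm(\mathbf v,\,-\mathbf v_S,\,-\mathbf v_{S^c})$$

both produce $\mathbf y=\mathbf 0$. Their signals are at distance $2$, so on one of them the estimator has error at least $1>L\|\mathbf e^*\|$. For a randomized estimator, the same argument bounds the expected error. ∎
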